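# Exploration vs. Exploitation Through the Winning Score: A Short Proof of the QCARE Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a learner lose by reducing exploration at the wrong rate? Ding, Feng, and Rong answer this question for QCARE, a bandit policy whose Gaussian noise decays as the power $-\alpha$ of an arm's pull count. We give a short, self-contained proof of their regret theorems. For $\alpha\le0.5$, we count the periods in which the winning score lies below or above a fixed level. An inequality of Agrawal and Goyal gives the upper bounds when applied to the optimal arm, and the instance-dependent lower bound when applied to a suboptimal arm. The shorter argument is also sharper: it finds the exact constant in the instance-dependent regret and removes the logarithmic factor from the worst-case regret. For $\alpha>0.5$, nearly linear regret follows by intersecting four independent events.

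## 1. Introduction

A decision maker who chooses repeatedly among alternatives of unknown quality must decide how quickly to stop experimenting. Stopping late wastes trials on poor alternatives. Stopping early risks abandoning the best one after a run of bad luck.

Ding, Feng, and Rong (2022), henceforth DFR, model this choice by *Quantal Choice with Adaptive Reduction of Exploration* (QCARE). An arm that has been pulled $k$ times is scored by its average reward plus Gaussian noise of scale $(k+1)^{-\alpha}$. Their main theorems show that regret worsens gradually as $\alpha$ falls below $0.5$ and becomes nearly linear once $\alpha$ exceeds $0.5$. Their upper bounds and each of their lower bounds rest on separate constructions. This raises two questions:

- *Can one elementary argument give the regret of QCARE from both sides?*
- *Are the remaining gaps between the upper and lower bounds for $\alpha<0.5$ real?*

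### 1.1. Roadmap and Summary of Contributions

**Roadmap.** Section 2 reviews the work we build on, and Section 3 defines the model. Section 4 states the theorems and the two counting inequalities that organize the argument. The Appendix contains complete proofs.

**Methodological contributions.** We prove Theorems 1–3 of DFR in full. The central one is Theorem 2, which concerns $\alpha<0.5$.

DFR obtain its upper bounds from a concentration envelope that is uniform over all sample sizes, an inverse moment for an event involving all arms, and a separate analysis after concentration. Its two lower bounds require two further hitting times and an abstract class of policies. We replace all of this with two lemmas of a few lines each and one explicit instance. Each lemma concerns a single arm and holds whatever the states of the other arms. Hence we never have to wait for several arms to be well sampled together.

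For $\alpha>0.5$, prescribing the signs of the first few shocks replaces DFR's two negative-binomial couplings.

**Technical contributions.** The proof closes both gaps in Theorem 2 at no extra cost; see Table 1. It also covers $\alpha=0.5$.

**Table 1. Regret of QCARE for $0<\alpha<0.5$ and a Fixed Number of Arms**

| | DFR | This paper |
|---|---|---|
| Instance-dependent | $(\log T)^{1/(2\alpha)}\sum_{i\ne1}\Delta_i^{1-1/\alpha}$, up to constants | $(1+o(1))(2\log T)^{1/(2\alpha)}\sum_{i\ne1}\Delta_i^{1-1/\alpha}$ |
| Instance-independent | $\Omega(T^{1-\alpha})$ and $O(T^{1-\alpha}\sqrt{\log T})$ | $\Omega(T^{1-\alpha})$ and $O(T^{1-\alpha})$ |

## 2. Literature Review

We draw on three streams of work. They supply ideas only, and no result from the bandit literature is assumed in our proofs.

**Analysis of QCARE.** The closest work is DFR, whose proofs are the only ones we know for these theorems. We keep several of their devices: conditioning on the table of rewards, an exponential moment of the squared estimation error, forcing a pull through the shocks, and giving the optimal arm an initial run of zeros. Our proof of complete learning is their argument specialized to QCARE. DFR also extend some results to general Markovian policies, which we do not treat.

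**Upper bounds for randomized policies.** Lemma 1 is the key inequality of Agrawal and Goyal (2013, 2017) for Thompson Sampling, stated for an arbitrary arm. Our upper-bound decomposition, including Lemma 2, follows their scheme. General versions appear in Kveton et al. (2019, Theorem 1) and Lattimore and Szepesvári (2020, Chapter 36). Kim and Tewari (2019) treat other shock distributions at $\alpha=0.5$. The use of deterministic rewards for a worst-case lower bound is also due to Agrawal and Goyal.

These works apply the inequality to the optimal arm, which yields only upper bounds. Our main observation is that it also yields the matching lower bound. In addition, Agrawal and Goyal estimate the resulting Gaussian odds through maxima of repeated draws, with separate bounds for small and large samples. Here one pointwise inequality suffices.

**Exact asymptotics for Thompson Sampling.** At $\alpha=0.5$, the constant in Theorem 2(i) is the familiar one for Gaussian Thompson Sampling (Korda et al. 2013), and we claim no novelty for that case. Fan and Glynn (2022) and Han (2026) prove laws of large numbers for its pull counts by studying the times between pulls. Our lower bound shares the intuition that these times grow like an inverse Gaussian tail, but it requires no approximation of the choice probabilities.

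## 3. The Multi-Armed Bandit Problem and QCARE

**Formulation.** An instance $\Theta$ has $N\ge2$ arms. The $s$-th pull of arm $j$ returns $X_{j,s}\in[0,1]$. The entries of the table $X=(X_{j,s})$ are independent, and those of arm $j$ are identically distributed with mean $\mu_j$. Indexing rewards by pull rather than by period does not change the law of the process. Arm 1 is the unique optimal arm, and $\Delta_i=\mu_1-\mu_i$.

Let $a(t)$ be the arm pulled in period $t$, and let $k_j(t)$ count the pulls of arm $j$ before period $t$. The instance-dependent and instance-independent regrets are
$$
\mathcal R^\Theta(T)=\sum_{i\ne1}\Delta_i\,\mathbb E[k_i(T+1)],\qquad \mathcal R(T)=\sup_\Theta\mathcal R^\Theta(T).
$$

**Model definition.** We say that arm $j$ is in *stage* $m$ in period $t$ if $k_j(t)+1=m$. A stage ends when the arm is pulled, so it contains at most one pull of that arm. Put
$$
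Y_{j,m}=\frac{X_{j,1}+\dots+X_{j,m-1}}{m},\qquad b_{j,m}=m^\alpha(Y_{j,m}-\mu_j).
$$
QCARE gives an arm in stage $m$ the score
$$
\theta_j(t)=Y_{j,m}+m^{-\alpha}\epsilon_{jt}=\mu_j+m^{-\alpha}(b_{j,m}+\epsilon_{jt}).\tag{1}
$$
The shocks $\epsilon_{jt}$ are i.i.d. standard normal and independent of $X$, and $\Phi$ is their distribution function. The policy pulls the arm that attains the *winning score* $M_t=\max_j\theta_j(t)$. Ties have probability zero.

## 4. Theoretical Characterizations of QCARE

### 4.1. Learning and Regret

We number the theorems as DFR do.

**Theorem 1 (Complete learning).** *For every $\alpha>0$ and every instance, $\mathbb P(a(t)=1)\to1$. Hence $\mathcal R^\Theta(T)=o(T)$, and the long-run average reward takes its best possible value $\mu_1$.*

The main result determines the rate of learning when $\alpha\le0.5$.

**Theorem 2 (Over-exploration).** *Let $0<\alpha\le0.5$.*

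*(i) For every instance $\Theta$,*
$$
\lim_{T\to\infty}\frac{\mathcal R^\Theta(T)}{(2\log T)^{1/(2\alpha)}}=\sum_{i\ne1}\Delta_i^{1-1/\alpha}.
$$

*(ii) There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $T\ge1$,*
$$
\tfrac12\Phi(-1)\,T^{1-\alpha}\le\mathcal R(T)\le C_\alpha N\,T^{1-\alpha}.
$$

Both parts of DFR's Theorem 2 follow, with their constants taken to be $c=\Phi(-1)/2$ and $C=\max\{2^{1+1/(2\alpha)},C_\alpha N\}$. The last theorem covers the remaining values of $\alpha$.

**Theorem 3 (Under-exploration).** *Let $\alpha>0.5$, and let $\Theta$ be a Bernoulli instance with $0<\mu_i<\mu_1<1$ for all $i\ne1$. With probability at least $T^{-o(1)}$, arm 1 is pulled only $O((\log T)^{1/(2\alpha)})$ times in the first $T$ periods. Hence $\mathcal R(T)\ge\mathcal R^\Theta(T)\ge T^{1-o(1)}$.*

### 4.2. Key Proof Steps and Intuition

Fix a level $x$. Call period $t$ *low* if $M_t\le x$ and *high* otherwise. We sort low periods by the stage of one chosen arm, and high periods by the arm that wins them:
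$$
\begin{aligned}
L_{j,m}(x)&=\#\{t\le T:\ k_j(t)+1=m,\ M_t\le x\},\\
H_j(x)&=\#\{t\le T:\ a(t)=j,\ M_t>x\}.
\end{aligned}
$$
Every period is low or high. Sorting the low periods by the stage of arm 1 gives
$$
k_i(T+1)\le\sum_{m\ge1}L_{1,m}(x)+H_i(x).\tag{2}
$$
Now sort them by the stage of arm $i$, and let $n$ be a positive integer. If $k_i(T+1)<n$, then arm $i$ stays in stages $1,\dots,n$ throughout the horizon. Therefore
$$
T\cdot\mathbf 1\{k_i(T+1)<n\}\le\sum_{m\le n}L_{i,m}(x)+\sum_{j=1}^N H_j(x).\tag{3}
$$

Lemma 1 says that a stage contains few low periods unless the arm is unlikely to score above $x$. Lemma 2 says that an arm seldom wins with a score well above its mean. With $x$ just below $\mu_1$, inequality (2) gives both upper bounds. With $x$ just above $\mu_1$, inequality (3) shows that a small number of stages of arm $i$ cannot fill the horizon, which is the instance-dependent lower bound.

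## 5. Conclusion

Comparing the winning score with a fixed level separates the arms of QCARE from one another. For $\alpha\le0.5$, two one-arm estimates then determine the exact instance-dependent regret and bound the worst-case regret at the correct order in $T$. We have not tried to optimize the dependence on $N$ in Theorem 2(ii).

## References

Agrawal S, Goyal N (2013) Further optimal regret bounds for Thompson sampling. *AISTATS*.

Agrawal S, Goyal N (2017) Near-optimal regret bounds for Thompson sampling. *Journal of the ACM* 64(5).

Ding J, Feng Y, Rong Y (2022) A behavioral model for exploration vs. exploitation: Theoretical framework and experimental evidence. arXiv:2207.01028. Theorem numbers refer to the version dated October 2026.

Fan L, Glynn PW (2022) The typical behavior of bandit algorithms. arXiv:2210.05660.

Han Q (2026) Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

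Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Kim B, Tewari A (2019) On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*.

Korda N, Kaufmann E, Munos R (2013) Thompson sampling for 1-dimensional exponential family bandits. *NeurIPS*.

Kveton B, Szepesvári C, Vaswani S, Wen Z, Ghavamzadeh M, Lattimore T (2019) Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

## Appendix. Proofs

We use the Gaussian estimates
$$
\frac{e^{-(v+1)^2/2}}{\sqrt{2\pi}}\le\Phi(-v)\le e^{-v^2/2}\quad(v\ge0),\qquad \Phi(y)\le e^{y+1/2}\quad(y\in\mathbb R).\tag{4}
$$
The first comes from integrating the density over $[v,v+1]$. The other two are Chernoff bounds.

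### A.1. Proof of Theorem 2

Let $\alpha\le0.5$. Hoeffding's (1963) inequality states that a sum of $s$ independent $[0,1]$-valued variables deviates from its mean by more than $v$ with probability at most $2e^{-2v^2/s}$.

With $S=\sum_{s<m}(X_{j,s}-\mu_j)$, we have $|b_{j,m}|=m^{\alpha-1}|S-\mu_j|\le1+|S|/\sqrt m$. Hence $\mathbb P(|b_{j,m}|>1+u)\le2e^{-2u^2}$ for $u\ge0$. Since $2>1/2$, integrating this tail gives an absolute constant $K$ such that
$$
\mathbb E\big[e^{(|b_{j,m}|+2)^2/2}\big]\le K,\qquad\text{and so}\qquad \mathbb P(|b_{j,m}|>v)\le Ke^{-v}.\tag{5}
$$
Set $A=K\,\Gamma(1+1/\alpha)$. For every $\eta>0$,
$$
\sum_{m\ge1}Ke^{-\eta m^\alpha}\le K\int_0^\infty e^{-\eta v^\alpha}\,dv=A\eta^{-1/\alpha}.\tag{6}
$$

**Lemma 1 (Low periods).** *For any arm $j$, stage $m$, and level $x$, let $y=(x-\mu_j)m^\alpha-b_{j,m}$. Then*
$$
\mathbb E[L_{j,m}(x)\mid X]\le\frac{\Phi(y)}{\Phi(-y)}.
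$$

**Proof of Lemma 1.** Condition on $X$ and on the shocks before period $t$, and suppose that they place arm $j$ in stage $m$. The current scores are then independent. By (1), $\theta_j(t)\le x$ has probability $\Phi(y)$. Let $r$ be the probability that all other scores are at most $x$. Then $M_t\le x$ has probability $r\Phi(y)$, while $a(t)=j$ has probability at least $r\Phi(-y)$. Since $y$ depends only on $X$,
$$
\mathbb P\big(k_j(t)+1=m,\ M_t\le x\mid X\big)\le\frac{\Phi(y)}{\Phi(-y)}\,\mathbb P\big(k_j(t)+1=m,\ a(t)=j\mid X\big).
$$
The events on the right are disjoint for different $t$, so summing over $t$ proves the claim. $\square$

**Lemma 2 (High periods).** *For any arm $j$ and real numbers $d,\eta,n>0$,*
$$
\mathbb E[H_j(\mu_j+d+\eta)]\le n+Te^{-d^2n^{2\alpha}/2}+A\eta^{-1/\alpha}.
$$

**Proof of Lemma 2.** By (1), a counted pull in period $t$ and stage $m$ has $\epsilon_{jt}+b_{j,m}>(d+\eta)m^\alpha$. So $m\le n$, or $\epsilon_{jt}>dn^\alpha$, or $b_{j,m}>\eta m^\alpha$. Different pulls have different periods and different stages, so
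$$
H_j(\mu_j+d+\eta)\le n+\sum_{t\le T}\mathbf 1\{\epsilon_{jt}>dn^\alpha\}+\sum_{m\ge1}\mathbf 1\{b_{j,m}>\eta m^\alpha\}.
$$
Take expectations and apply (4)–(6). $\square$

We now prove the theorem. Fix an arm $i\ne1$ and write $\Delta=\Delta_i$.

**Step 1: Both upper bounds.** Take $0<\eta<\Delta/2$ and $x=\mu_1-\eta$. Apply Lemma 1 to arm 1, writing $b=b_{1,m}$. Here $y\le|b|-\eta m^\alpha$, so (4) and $\sqrt{2\pi}<e$ give
$$
\frac{\Phi(y)}{\Phi(-y)}\le\frac{e^{|b|-\eta m^\alpha+1/2}}{\Phi(-|b|)}\le e^{-\eta m^\alpha}\,e^{(|b|+2)^2/2}.
$$
By (5) and (6), $\sum_m\mathbb E[L_{1,m}(x)]\le A\eta^{-1/\alpha}$. Insert this into (2), and bound $\mathbb E[H_i(x)]$ by Lemma 2 with $d=\Delta-2\eta$. For every real $n>0$,
$$
\mathbb E[k_i(T+1)]\le n+Te^{-(\Delta-2\eta)^2n^{2\alpha}/2}+2A\eta^{-1/\alpha}.\tag{7}
$$

For (i), choose $n=\big(\sqrt{2\log T}/(\Delta-2\eta)\big)^{1/\alpha}$, which makes the middle term equal to 1. Letting $T\to\infty$ and then $\eta\downarrow0$ yields
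$$
\limsup_{T\to\infty}\frac{\mathbb E[k_i(T+1)]}{(2\log T)^{1/(2\alpha)}}\le\Delta^{-1/\alpha}.
$$

For (ii), put $u=\Delta T^\alpha$. If $u\le1$, then arm $i$ contributes at most $\Delta T\le T^{1-\alpha}$ to the regret. If $u>1$, choose $\eta=\Delta/4$ and $n=T/u$. Then $\Delta^2n^{2\alpha}=u^{2-2\alpha}\ge u$, and (7) gives
$$
\Delta\,\mathbb E[k_i(T+1)]\le T^{1-\alpha}\big(1+ue^{-u/8}+2A\,4^{1/\alpha}u^{1-1/\alpha}\big)\le\big(4+2A\,4^{1/\alpha}\big)T^{1-\alpha}.
$$
Summing over $i$ proves the upper bound in (ii).

**Step 2: The lower bound in (i).** Take $\eta>0$ and set
$$
x=\mu_1+2\eta,\qquad n=\Big\lfloor\Big(\frac{\sqrt{2\log T}}{\Delta+4\eta}\Big)^{1/\alpha}\Big\rfloor,\qquad \rho=\frac{\Delta+3\eta}{\Delta+4\eta}<1.
$$
Let $G$ be the event that $|b_{i,m}|\le\eta n^\alpha$ for all $m\le n$. It depends only on $X$, and $\mathbb P(G^c)\le nKe^{-\eta n^\alpha}\to0$ by (5).

Apply Lemma 1 to arm $i$. On $G$, each stage $m\le n$ has $y\le(\Delta+3\eta)n^\alpha\le\rho\sqrt{2\log T}$. By (4),
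$$
\mathbb E\Big[\mathbf 1_G\sum_{m\le n}L_{i,m}(x)\Big]\le\frac{n}{\Phi(-\rho\sqrt{2\log T})}\le T^{\rho^2+o(1)}=o(T).
$$
For every arm $j$, Lemma 2 with $d=\eta$ and with $\sqrt T$ in place of $n$ gives $\mathbb E[H_j(x)]\le\mathbb E[H_j(\mu_j+2\eta)]=o(T)$.

Multiply (3) by $\mathbf 1_G/T$ and take expectations. This shows that $\mathbb P(k_i(T+1)<n)\le\mathbb P(G^c)+o(1)\to0$, so $\mathbb E[k_i(T+1)]\ge(1-o(1))n$. Letting $\eta\downarrow0$ yields
$$
\liminf_{T\to\infty}\frac{\mathbb E[k_i(T+1)]}{(2\log T)^{1/(2\alpha)}}\ge\Delta^{-1/\alpha}.
$$
This matches Step 1. Multiplying by $\Delta_i$ and summing over $i\ne1$ proves (i).

**Step 3: The lower bound in (ii).** Let arm 1 always pay $T^{-\alpha}$, and let every other arm always pay 0. In each period $t\le T$, arm 1 is in a stage $m\le T$, so $Y_{1,m}\le T^{-\alpha}\le m^{-\alpha}$. If $\epsilon_{1t}<-1$ and $\epsilon_{2t}>0$, then $\theta_1(t)<0<\theta_2(t)$, and the period costs $T^{-\alpha}$. This happens with probability $\Phi(-1)/2$ in each period, so $\mathcal R(T)\ge\frac12\Phi(-1)T^{1-\alpha}$. $\square$

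### A.2. Proof of Theorem 1

Fix an arm $j$ and a stage $m$. The shocks are i.i.d., so almost surely infinitely many periods have $\epsilon_{jt}>m^\alpha$ and $\epsilon_{\ell t}<0$ for all $\ell\ne j$. If such a period falls in stage $m$ of arm $j$, then $\theta_j(t)>1>\theta_\ell(t)$ for all $\ell\ne j$, and the stage ends. Thus no stage lasts forever, and $k_j(t)\to\infty$ almost surely.

By the strong law of large numbers, $Y_{j,k_j(t)+1}\to\mu_j$ almost surely. Also $(k_j(t)+1)^{-\alpha}\epsilon_{jt}\to0$ in probability. Hence $\theta_j(t)\to\mu_j$ in probability for every $j$, and $\mathbb P(a(t)=1)\to1$. Finally, $\mathcal R^\Theta(T)\le\sum_{t\le T}\mathbb P(a(t)\ne1)=o(T)$. $\square$

### A.3. Proof of Theorem 3

Let $n=\lceil(8\sqrt{\log T}/\mu_2)^{1/\alpha}\rceil$. Then $n\to\infty$, and $n=o(\log T)$ because $\alpha>0.5$. For large $T$, consider four events.

- $E_1$: in each period $t\le n$, the shock of arm 2 is positive and all other shocks are negative. This has probability $2^{-Nn}$.
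- $E_2$: $X_{1,1}=\dots=X_{1,n}=0$. This has probability $(1-\mu_1)^n$.
- $E_3$: $Y_{2,m}>\mu_2/2$ for all $m>n$. By the strong law, this has probability $1-o(1)$.
- $E_4$: $|\epsilon_{1t}|,|\epsilon_{2t}|\le2\sqrt{\log T}$ for $n<t\le T$. By (4), this has probability at least $1-4/T$.

The events involve disjoint sets of independent variables. Their intersection therefore has probability $(1-o(1))\big(2^{-N}(1-\mu_1)\big)^n=T^{-o(1)}$.

Suppose that all four occur. An unpulled arm $j$ has $Y_{j,1}=0$, so by $E_1$ and induction, arm 2 wins the first $n$ periods. In periods $n<t\le T$, event $E_4$ bounds the noise term of arms 1 and 2 in any stage $m>n$ by $2n^{-\alpha}\sqrt{\log T}\le\mu_2/4$ in absolute value. By $E_3$, arm 2 scores above $\mu_2/4$ in all these periods. By $E_2$, arm 1 scores at most $\mu_2/4$ whenever it is in stage $n+1$, so it is not pulled in that stage.

Hence $k_1(T+1)\le n$ on the intersection, and
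$$
\mathcal R^\Theta(T)\ge T^{-o(1)}\,(T-n)\min_{i\ne1}\Delta_i=T^{1-o(1)}.\qquad\square
$$
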